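\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\exec}{\mathsf{Exec}}
\newcommand{\asm}{\mathbf{assume}}
\newcommand{\pspc}{\mathsf{PSPACE}}
\newcommand{\step}[1]{\xrightarrow{#1}}

\begin{document}

\title{A Short Proof of the Combination Theorem for Coherent Program Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Combination Theorem}
\institute{}
\maketitle

\begin{abstract}
We revisit the verification of coherent programs modulo axioms. The combination theorem of Mathur, Madhusudan and Viswanathan says that this problem is $\pspc$-complete when each relation is a strict total order or satisfies a consistent selection of reflexivity, irreflexivity, symmetry and transitivity, and functions may be commutative or idempotent. We give a short, self-contained proof. As in their proof, the signature is fixed and the check of the postcondition counts as part of the coherent program. We show that a feasible coherent execution can be run in a model where a value that leaves the variables never comes back. One nondeterministic automaton recognizes the executions that have such runs. The proof uses neither congruence closure nor program instrumentation.
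\end{abstract}

\section{Introduction}

A program over an infinite data domain is usually proved correct by supplying inductive invariants, since fully automatic verification is undecidable even when all functions and relations are uninterpreted. Mathur, Madhusudan and Viswanathan~\cite{MMV19} identified the class of \emph{coherent} uninterpreted programs, for which verification is decidable. Correctness often depends on properties of the data, however, such as a comparison being an order. In~\cite{MMV20} the same authors therefore studied data domains constrained by axioms. Their positive results on verification culminate in a \emph{combination theorem}: the problem remains $\pspc$-complete under any mixture of reflexivity, irreflexivity, symmetry, transitivity, strict total order, commutativity and idempotence axioms.

\subsubsection*{Coherence and the original proof.}
Informally, an execution is coherent if a term that has been dropped from the variables is never recomputed and is never newly equated with another computed term. The proof in~\cite{MMV20} uses this to \emph{deduce}, in finite memory, the consequences of the assumptions made so far. It starts from the streaming congruence closure automaton of~\cite{MMV19} and adds inference rules for relations and transitivity. Total orders are reduced to partial orders. The other five axioms are removed, in a prescribed order, by instrumenting the program, and each instrumentation is shown to preserve feasibility and coherence.

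\subsection*{Main Contributions}

We prove the combination theorem (Theorem~\ref{thm:main}) with an automaton that \emph{guesses a model}. There are three steps.
\begin{enumerate}
\item A feasible execution has a model in which computed terms are equal only when they have to be. If the execution is coherent, each element of this model is held by the variables during a single interval of time (Section~\ref{sec:coh}).
\item Finite pieces of models that agree on their overlap can be glued together (Sections~\ref{sec:rel} and~\ref{sec:fun}).
\item Hence an automaton can guess the model piece by piece, keeping only the elements currently held by the variables (Section~\ref{sec:comb}).
\end{enumerate}
Coherence is used in one lemma and plays no part in the analysis of the automaton. The automaton accepts only feasible executions, whether they are coherent or not, and it treats functions of all arities alike. The latter point matters because the construction of~\cite{MMV19} was later found to be correct only for unary functions~\cite{GSG21}.

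We keep two conventions of the original proof: the signature is fixed (a bound on arities suffices), and the check of the postcondition is part of the coherent program. Appendix~\ref{app} shows that both are needed. The separate results of~\cite{MMV20} on undecidable axiom classes and on testing whether a program is coherent are not treated here.

\section{Illustrative Example}

Consider the following infeasible execution, adapted from~\cite{GSG21}:
\[
u := f(x,w) \,\cdot\, v := f(y,w) \,\cdot\, w := x \,\cdot\, \asm(x=y) \,\cdot\, \asm(u\neq v).
\]
A deductive procedure has to remember that $x=y$ implies $u=v$, even after the value of $w$ that explains this has been overwritten. Our automaton guesses at the start whether $x$ and $y$ hold the same element. If they do not, the fourth step blocks. If they do, the second step finds that the value of $f$ is already fixed, so $u$ and $v$ agree and the last step blocks.

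Guessing does need one safeguard, as this infeasible execution shows:
\[
y := g(x) \,\cdot\, \asm(P(y)) \,\cdot\, y := x \,\cdot\, y := g(x) \,\cdot\, \asm(\neg P(y)).
\]
An automaton that simply forgot the value of $g(x)$ at the third step could guess a different one at the fourth. Ours records that the value has been \emph{lost}, and refuses to evaluate $g$ on that argument again. We will see that this refusal does not exclude any feasible coherent execution.

\section{Preliminaries}

We recall the setting of~\cite{MMV20}.

\subsection{Programs and Executions}

Fix a finite signature $\Sigma$. Programs over a finite nonempty set $V$ of variables are built from $\mathbf{skip}$ and the statements
\[
x := y, \qquad x := f(\mathbf z), \qquad \asm(c)
\]
by sequencing, conditionals and while loops. Here $\mathbf z$ is a tuple of variables, and every condition $c$ is a literal $x=y$, $x\ne y$, $R(\mathbf z)$ or $\neg R(\mathbf z)$. Constants are represented by variables, and compound conditions are unfolded into tests of literals.

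An \emph{execution} is a word whose letters are statements of the three displayed forms. The set $\exec(s)$ consists of the words along the complete paths through the control-flow graph of $s$, where a branch on $c$ contributes $\asm(c)$ or $\asm(\neg c)$. For the upper bound we need only that an NFA for $\exec(s)$ can be built in polynomial time.

\subsection{Feasibility Modulo Axioms}

Call a set $\Aa$ of axioms \emph{admissible} if it consists of declarations of the following kinds.
\begin{itemize}
\item A binary relation is a strict total order, or has some of the properties reflexivity, irreflexivity, symmetry and transitivity.
\item A binary function is commutative: $f(x,y)=f(y,x)$.
\item A unary function is idempotent: $f(f(x))=f(x)$.
\end{itemize}
All other symbols, of any arity, are unconstrained. Throughout, $\Aa$ is admissible.

A \emph{valuation} in a structure $M$ is a map $\nu$ from $V$ to its universe. There is a \emph{step} $\nu\step{a}\nu'$ in $M$ if
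\begin{itemize}
\item $a$ is $x:=y$ and $\nu'=\nu[x\mapsto\nu(y)]$, or
\item $a$ is $x:=f(\mathbf z)$ and $\nu'=\nu[x\mapsto f(\nu(\mathbf z))]$, or
\item $a$ is $\asm(c)$, the literal $c$ holds under $\nu$, and $\nu'=\nu$.
\end{itemize}
A \emph{run} of $\rho=a_1\cdots a_n$ is a sequence of steps $\nu_0\step{a_1}\cdots\step{a_n}\nu_n$. The execution $\rho$ is \emph{feasible} (modulo $\Aa$) if it has a run in some model of $\Aa$.

The \emph{window} of a run at time $i$ is the set $U_i=\nu_i(V)$. We call the run \emph{contiguous} if no element returns to the window after leaving it, that is, if $U_i\cap U_k\subseteq U_j$ whenever $i\le j\le k$.

\subsection{Program Verification Modulo Axioms}

A program $s$ satisfies a quantifier-free postcondition $\varphi$ modulo $\Aa$ exactly when $s;\asm(\neg\varphi)$ has no feasible execution. As in~\cite[Section~2.3]{MMV19} and in the proof in~\cite{MMV20}, this final check is regarded as part of the program. The \emph{verification problem} is thus to decide, given $s$, whether all executions in $\exec(s)$ are infeasible.

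For a strict total order $R$, the paper~\cite{MMV20} replaces $\asm(\neg R(x,y))$ by a choice between $\asm(R(y,x))$ and $\asm(x=y)$ before asking for coherence. This keeps the NFA polynomial and does not affect the existence of a feasible execution. Our proof applies with or without this replacement.

\section{Coherence Modulo Axioms}
\label{sec:coh}

\subsection{Computed Terms and Coherence}

Let $\rho=a_1\cdots a_n$. Write $t_i(x)$ for the ground term stored in $x$ after $i$ steps. Thus $t_0(x)$ is a constant $\widehat x$ naming the initial value of $x$, assignments are carried out on terms, and assumes leave the stored terms unchanged. Let $T_i=\{t_j(x)\mid j\le i,\ x\in V\}$ be the set of terms computed so far. Let $\kappa_i$ be the set of ground literals assumed in the first $i$ steps, each variable being replaced by the term it stored at the time.

A model of $\Aa\cup\kappa_n$ yields a run of $\rho$, in which $\nu_i(x)$ is the value of $t_i(x)$. Conversely, a run in a model of $\Aa$ yields a model of $\Aa\cup\kappa_n$, by interpreting $\widehat x$ as $\nu_0(x)$.

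Write $t\cong_i t'$ if $\Aa\cup\kappa_i\models t=t'$. A term $t\in T_i$ is \emph{dropped at $i$} if $t\not\cong_i t_i(y)$ for all $y\in V$.

\begin{definition}[Coherence~\cite{MMV20}]
The execution $\rho$ is \emph{coherent} modulo $\Aa$ if the following hold for all $i<n$.
\begin{description}
\item[Memoizing.] If $a_{i+1}$ is $x:=f(\mathbf z)$ and $t_{i+1}(x)\cong_i t$ for some $t\in T_i$, then $t_{i+1}(x)\cong_i t_i(y)$ for some $y\in V$.
\item[Early assumes.] If $a_{i+1}$ is an assume, $t$ is dropped at $i$, $t'\in T_i$ and $t\cong_{i+1}t'$, then $t\cong_i t'$.
\end{description}
A program $s$ is coherent if every execution in $\exec(s)$ is.
\end{definition}

\subsection{Feasible Coherent Executions Have Contiguous Runs}

In an arbitrary model, a value may return to the window by accident. A product construction removes the accidents.

\begin{lemma}
\label{lem:product}
If $\rho$ is feasible, then $\Aa\cup\kappa_n$ has a model $M$ in which terms $t,t'\in T_n$ have the same value only if $t\cong_n t'$.
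\end{lemma}

\begin{proof}
Choose models $M_1,\dots,M_m$ of $\Aa\cup\kappa_n$, with $m\ge1$, such that each of the finitely many pairs $t\not\cong_n t'$ in $T_n$ has different values in one of them. Let $M=M_1\times\dots\times M_m$. Interpret constants and functions coordinatewise, and the declared total orders lexicographically. Let every other relation hold when it holds in all coordinates.

Products preserve equations, reflexivity, irreflexivity, symmetry and transitivity, and a lexicographic product of strict total orders is a strict total order. So $M\models\Aa$. Under either way of interpreting relations, a ground atom that is true in all factors is true in $M$, and one that is false in all factors is false in $M$. So $M\models\kappa_n$. Finally, terms that differ in some factor differ in $M$. \qed
\end{proof}

\begin{lemma}
\label{lem:contiguous}
Every feasible coherent execution has a contiguous run in a model of $\Aa$.
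\end{lemma}

\begin{proof}
Consider the run in the model $M$ of Lemma~\ref{lem:product}. Suppose that $e\in U_i\setminus U_j$ with $i<j$, and let $t\in T_i$ have value $e$. Put $C=\{t'\in T_j\mid t'\cong_j t\}$. We claim that for $j\le k\le n$,
\[
t\text{ is dropped at }k \qquad\text{and}\qquad \{t'\in T_k\mid t'\cong_k t\}=C. \tag{$*$}
\]
This holds for $k=j$, since all terms of $C$ have the value $e\notin U_j$. Suppose it holds for some $k<n$.
\begin{itemize}
\item If $a_{k+1}$ is an assume, the computed terms and the stored terms are unchanged. By early assumes, so is the class of $t$ in $T_k$.
\item If $a_{k+1}$ assigns to $x$, then $\cong_{k+1}$ equals $\cong_k$, and it suffices to show $t_{k+1}(x)\not\cong_k t$. Otherwise $t\cong_k t_k(y)$ for some $y$, directly if the assignment is $x:=y$ and by memoizing if it is $x:=f(\mathbf z)$. But $t$ is dropped at $k$.
\end{itemize}
This proves $(*)$. Now suppose that some $t_k(y)$ with $k\ge j$ has value $e$. Then $t_k(y)\cong_n t$ by the choice of $M$, so $t_k(y)\in C$ by $(*)$ at $n$. This contradicts $(*)$ at $k$. Hence $e$ never returns. \qed
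\end{proof}

\section{Axioms over Relations}
\label{sec:rel}

The relational axioms have the following classical amalgamation property.

\begin{lemma}
\label{lem:rel}
Let $R_X$ and $R_Y$ be interpretations of a relation symbol $R$ on finite sets $X$ and $Y$. Suppose that they agree on $X\cap Y$ and that both satisfy the axioms of $\Aa$ for $R$. Then some relation on $X\cup Y$ satisfies these axioms and restricts to $R_X$ on $X$ and to $R_Y$ on $Y$.
\end{lemma}

\begin{proof}
Any relation with these restrictions inherits reflexivity and irreflexivity. The union $E=R_X\cup R_Y$ has these restrictions and also inherits symmetry. It therefore suffices unless transitivity is required.

If it is, take the transitive closure $E^+$, which is symmetric if $E$ is. To compute its restriction to $X$, consider a shortest nonempty $E$-path from $a\in X$ to $b\in X$. Since $R_Y$ is transitive, no two consecutive edges both belong to $R_Y$. So every inner vertex lies on an edge of $R_X$, and the whole path lies in $X$. All its edges then belong to $R_X$, and so $(a,b)\in R_X$. The same argument applies to $Y$.

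If $R$ is to be a strict total order, we have just shown that $E^+$ is a strict partial order. Take any linear extension of it. This adds no pairs inside $X$ or inside $Y$, where the order is already total. \qed
\end{proof}

\section{Axioms over Functions}
\label{sec:fun}

A window need not be closed under the functions, so we allow them to be partial. An \emph{application over} a set $U$ is a formal expression $f(\mathbf e)$, where $f$ is a function symbol and $\mathbf e$ is a tuple of elements of $U$.

\begin{definition}
A \emph{partial model} is a nonempty set with relations that satisfy the relational axioms of $\Aa$, and with partial functions such that
\begin{align*}
f(a,b)=c &\implies f(b,a)=c &&\text{for commutative } f,\\
f(a)=b &\implies f(b)=b &&\text{for idempotent } f.
\end{align*}
Each equation here asserts in particular that its left side is defined.
\end{definition}

We use the same letter for a partial model and its universe. For nonempty $U\subseteq N$, the \emph{restriction} $N|U$ keeps the relation tuples and the equations $f(\mathbf e)=e'$ all of whose elements lie in $U$. It is again a partial model.

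Steps and runs in partial models are defined as before, except that $x:=f(\mathbf z)$ requires the application to be defined. If the valuations $\nu$ and $\nu'$ take values in $U$, then $\nu\step{a}\nu'$ holds in $N$ if and only if it holds in $N|U$.

\begin{lemma}
\label{lem:glue}
\textup{(a)} Every partial model can be made into a model of $\Aa$ by filling in the undefined function values.

\textup{(b)} Let $N$ and $K$ be finite partial models that have the same restriction to $N\cap K\ne\emptyset$ and agree on every application that both define. Then there is a partial model $N'$ on $N\cup K$, with $N'|N=N$ and $N'|K=K$, that defines only the applications defined in $N$ or in $K$.
\end{lemma}

\begin{proof}
(a) For unary $f$, put $f(a)=a$ wherever $f$ is undefined. Give all other undefined applications one fixed value. The two implications still hold, and for total functions they express commutativity and idempotence.

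(b) Combine the relations by Lemma~\ref{lem:rel}, and take the union of the two graphs of each function. By hypothesis this union is a partial function. It satisfies the two implications because each has a single premise. The restrictions are as stated, since an equation of one part whose elements all lie in the other belongs to the common restriction. \qed
\end{proof}

\section{Combining Axioms}
\label{sec:comb}

We now define a nondeterministic automaton $\Ff$ that reads executions over $V$. A state is a triple $(W,\nu,S)$, where $W$ is a partial model, $\nu$ is a valuation with $\nu(V)=W$, and $S$ is a set of applications over $W$. The set $S$ records the applications whose values have been lost. States that differ only by a renaming of elements are identified, so there are finitely many.

The initial states are those with $S=\emptyset$, and all states are accepting. There is a transition from $(W,\nu,S)$ to $(W',\nu',S')$ on the letter $a$ if some partial model $K$ with universe $W\cup W'$ satisfies the following.
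\begin{description}
\item[(T1)] $K|W=W$, $K|W'=W'$, and $\nu\step{a}\nu'$ in $K$.
\item[(T2)] $K$ defines no application in $S$.
\item[(T3)] $S'$ consists of those applications over $W'$ that belong to $S$, or that are defined in $K$ but not in $W'$.
\end{description}

\begin{theorem}
\label{thm:automaton}
For admissible $\Aa$, the automaton $\Ff$ accepts exactly the executions that have a contiguous run in a model of $\Aa$.
\end{theorem}

\begin{proof}
Suppose first that $\nu_0,\dots,\nu_n$ is a contiguous run in a model $M$ of $\Aa$. Put $W_i=M|U_i$ and $K_i=M|(U_i\cup U_{i+1})$, so that (T1) holds at each step. Put $S_0=\emptyset$ and define $S_{i+1}$ by (T3). We show inductively that the value in $M$ of each application in $S_i$ lies in an earlier window but not in $U_i$. By contiguity such a value is not in $U_{i+1}$ either. This gives (T2), and also the invariant for the applications that $S_{i+1}$ inherits from $S_i$. The other applications in $S_{i+1}$ have their values in $U_i\setminus U_{i+1}$. So $\Ff$ accepts, through the states $(W_i,\nu_i,S_i)$.

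For the converse we prove the following by induction on $\sigma$.
\begin{quote}
If $\Ff$ can reach $(W,\nu,S)$ on $\sigma$, then $\sigma$ has a contiguous run ending in $\nu$ in some finite partial model $N$ with $N|W=W$. Moreover, every application over $W$ that is defined in $N$ but not in $W$ belongs to $S$.
\end{quote}
By Lemma~\ref{lem:glue}(a), this suffices. For the empty word take $N=W$.

Given $N$, consider one more transition to $(W',\nu',S')$, witnessed by $K$. Rename the elements of $K\setminus W$ so that $N\cap K=W$. An application defined in both $N$ and $K$ is over $W$, and is not in $S$ by (T2). By the induction hypothesis it is defined in $W$, so $N$ and $K$ agree on it. Let $N'$ be given by Lemma~\ref{lem:glue}(b). Then $N'|W'=K|W'=W'$, and the old run followed by $\nu\step{a}\nu'$ is a run in $N'$. It is contiguous because $W'\setminus W$ is disjoint from $N$.

Finally, take an application over $W'$ that is defined in $N'$ but not in $W'$. If $K$ defines it, it is in $S'$ by (T3). Otherwise $N$ defines it, so it is over $N\cap W'\subseteq W$. It is undefined in $W=K|W$, so it belongs to $S$, and hence to $S'$. \qed
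\end{proof}

The combination theorem~\cite[Section~7]{MMV20} follows. In its hardness part we must exclude axiom sets that declare a relation both reflexive and irreflexive. These have no models, so they make every program correct.

\begin{theorem}
\label{thm:main}
Let $\Aa$ be an admissible set of axioms over a fixed finite signature. The verification problem for programs that, with their postcondition check included, are coherent modulo $\Aa$ is in $\pspc$. It is $\pspc$-complete unless $\Aa$ declares some relation both reflexive and irreflexive.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By Lemma~\ref{lem:contiguous} and Theorem~\ref{thm:automaton}, a coherent program $s$ has a feasible execution if and only if $\exec(s)\cap L(\Ff)\neq\emptyset$. A step changes at most one variable, so a witness $K$ has at most $|V|+1$ elements. If $r$ bounds the arities, the tables of a state or a witness have $O(|\Sigma|(|V|+1)^r)$ entries. Being a partial model and satisfying (T1)--(T3) can be checked in polynomial time. We can therefore guess an accepting path in the product of $\Ff$ and the NFA for $\exec(s)$, one transition at a time, in polynomial space. Nondeterministic polynomial space equals $\pspc$~\cite{Sav70}, which is closed under complement.

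\emph{Lower bound.} The axioms have a model on $\{0,1\}$. Interpret functions by the minimum of their arguments, total orders by $0<1$, reflexive relations by equality, and all other relations by $\emptyset$.

Fix a deterministic polynomial-space machine for a $\pspc$-complete language. For a given input, encode its configurations cell by cell, in the usual way, by polynomially many bits. Each bit of the next configuration then depends on boundedly many current bits, and we may arrange that one bit signals acceptance. The program has variables $\mathtt T$ and $\mathtt F$, which are never assigned, and two variables for each bit, holding its current and next value. It first executes $\asm(b=\mathtt F)$ for every bit variable $b$, and then $\asm(\mathtt T\ne\mathtt F)$. It writes the initial configuration and simulates the machine in a loop until the acceptance bit is set. This needs only equality tests and assignments of the form $x:=y$. The program has a feasible execution, and so violates the postcondition $\mathtt T=\mathtt F$, if and only if the machine accepts.

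No function is applied, so memoizing holds vacuously. During the opening assumes, every term is stored in its own variable. Afterwards every computed term is equivalent to the one stored in $\mathtt T$ or in $\mathtt F$. So no term is ever dropped, and the early assumes condition is vacuous too. The program is therefore coherent. \qed
\end{proof}

\noindent\textbf{Remark.} The upper bound uses coherence only for the feasible executions of the program. It also holds, with the same proof, when $\Sigma$ and $\Aa$ are part of the input and arities are bounded by a constant.

\section{Related Work}

Coherence was introduced in~\cite{MMV19}, which also has the $\pspc$ lower bound without axioms. Its extension to axioms and the statement of Theorem~\ref{thm:main} are from~\cite{MMV20}. Both papers relate coherence to bounded pathwidth, and~\cite{MMV20} observes that the windows containing a term form a contiguous segment of the execution. Lemma~\ref{lem:contiguous} turns that observation into a statement about the elements of one model.

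Govind, Shoham and Gurfinkel~\cite{GSG21} found the problem with non-unary functions and gave a new decidability proof for the coherent programs of~\cite{MMV19}, without axioms. They construct a finite bisimulation through a sequence of abstractions of the path condition. Their argument tracks derivable equalities, and it yields more than reachability, including inductive invariants with terms of depth one. Mathur, Mestel and Viswanathan~\cite{MMeV25} extend the streaming approach from executions to regular sets of existential formulas.

The closest precedent for our method is the work of Boja\'nczyk, Segoufin and Toru\'nczyk~\cite{BST13} on database-driven systems. The idea of guessing small pieces of a structure along a run and amalgamating them comes from there, and amalgamation itself goes back to Fra\"{\i}ss\'e (see~\cite{Hod93}). In our setting the substructure generated by the variables can be infinite, which is why we use partial models and the set $S$. Lemma~\ref{lem:product} is McKinsey's product argument for Horn theories~\cite{McK43}, with lexicographic products added for total orders. Our contribution is the use of these tools to replace the streaming congruence closure.

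\section{Conclusions}

For admissible axioms, the upper bound of the combination theorem rests on two facts. Feasible coherent executions have contiguous runs, and the executions with contiguous runs form a regular language. The axioms enter only through products, restriction, completion and gluing of models. To extend the theorem to another axiom, one can therefore try to verify these four operations for a notion of partial model that is checkable in polynomial space. The rest of the upper bound proof would be unchanged.

\begin{thebibliography}{10}

\bibitem{BST13}
Boja\'nczyk, M., Segoufin, L., Toru\'nczyk, S.: Verification of database-driven systems via amalgamation. In: PODS (2013)

\bibitem{GSG21}
Govind V K, H., Shoham, S., Gurfinkel, A.: Logical characterization of coherent uninterpreted programs. In: FMCAD (2021). arXiv:2107.12902

\bibitem{Hod93}
Hodges, W.: Model Theory. Cambridge University Press (1993)

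\bibitem{MMV19}
Mathur, U., Madhusudan, P., Viswanathan, M.: Decidable verification of uninterpreted programs. Proc. ACM Program. Lang. \textbf{3}(POPL), Article 46 (2019). arXiv:1811.00192

\bibitem{MMV20}
Mathur, U., Madhusudan, P., Viswanathan, M.: What's decidable about program verification modulo axioms? In: TACAS (2020). arXiv:1910.10889

\bibitem{MMeV25}
Mathur, U., Mestel, D., Viswanathan, M.: The decision problem for regular first order theories. Proc. ACM Program. Lang. \textbf{9}(POPL), Article 34 (2025). arXiv:2410.17185

\bibitem{McK43}
McKinsey, J.C.C.: The decision problem for some classes of sentences without quantifiers. J. Symb. Log. \textbf{8}, 61--76 (1943)

\bibitem{Pap94}
Papadimitriou, C.H.: Computational Complexity. Addison-Wesley (1994)

\bibitem{Pos46}
Post, E.L.: A variant of a recursively unsolvable problem. Bull. Amer. Math. Soc. \textbf{52}, 264--268 (1946)

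\bibitem{Sav70}
Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. J. Comput. Syst. Sci. \textbf{4}, 177--192 (1970)

\end{thebibliography}

\appendix

\section{Why the Two Conventions Are Needed}
\label{app}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Here $\Aa=\emptyset$.

\subsection{The Postcondition}

A postcondition can hide a late equality assumption, and memoizing alone does not give decidability~\cite{MMV19}. This leads to the following observation.

\begin{proposition}
It is undecidable whether a coherent program $s$ satisfies a postcondition $\varphi$, if $s;\asm(\neg\varphi)$ is not required to be coherent.
\end{proposition}

\begin{proof}
We reduce from Post's correspondence problem, which is undecidable~\cite{Pos46}. Given finitely many pairs $(\alpha_i,\beta_i)$ of binary words, it asks whether some nonempty sequence of indices spells the same word on both sides.

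To \emph{write} a letter on $x$, execute $x:=f(x)$ and $\asm(\neg E(x))$, followed by $\asm(Q(x))$ for the letter $1$ or $\asm(\neg Q(x))$ for the letter $0$. To make a nondeterministic choice, execute $z:=f(z)$ and branch on $Q(z)$. The program $s$ first sets $x_0:=x$ and $y_0:=y$. Then, one or more times, it chooses $i$ and writes $\alpha_i$ on $x$ and $\beta_i$ on $y$. It ends with $x:=f(x);\ \asm(E(x));\ y:=f(y);\ \asm(E(y))$.

No execution applies $f$ twice to the same term or tests the same ground atom twice. Each execution is therefore feasible in the term algebra with suitable relations, every $\cong_i$ is syntactic identity, and $s$ is coherent. An execution remains feasible under $\widehat x=\widehat y$ if and only if its two words are equal, since $E$ compares their lengths and $Q$ their letters. So the postcondition $x_0\neq y_0$ fails exactly when the instance has a solution. \qed
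\end{proof}

\subsection{The Arity}

\begin{proposition}
If the signature is part of the input and arities are unbounded, verification of coherent programs is $\mathsf{coNEXPTIME}$-hard.
\end{proposition}

\begin{proof}
Let a circuit describe a 3-CNF formula with $2^k$ variables, by mapping each clause number to the literals of that clause. Satisfiability of such formulas is $\mathsf{NEXPTIME}$-complete~\cite[Chapter~20]{Pap94}. A program with bit variables, set up as in the lower bound of Theorem~\ref{thm:main}, can loop over the clause numbers and evaluate the circuit. It reads the truth value of the variable numbered $b_1\cdots b_k$ by testing $R(b_1,\dots,b_k)$ for a $k$-ary relation $R$, and executes $\asm(\mathtt T=\mathtt F)$ if a clause is false. The program is coherent, since it applies no function and drops no term. It has a feasible execution if and only if the formula is satisfiable. \qed
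\end{proof}

\end{document}
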